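# THE LOOKAHEAD NEEDED BY POLICY ITERATION IN NONHOMOGENEOUS MARKOV DECISION PROCESSES WITH OVERLAPPING TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study policy iteration in undiscounted, denumerable state, nonhomogeneous Markov decision processes with finite action sets and rewards in $[0,1]$. The ergodicity assumption is that any two $\ell$-step transition laws over the same stages, under any two strategies, share mass at least $\delta$. We show that policy iteration with an $L$-period lookahead converges on all such problems, for every $\delta>0$, if and only if $L>\ell$. The convergence is geometric, at a rate independent of the state space. For fixed $L>\ell$ and $\delta$, finite homogeneous problems are solved in a number of iterations linear in the number of state-action pairs. For $\ell=1$ and $2\le L\le\delta^{-1/2}$, the worst case number of iterations needed to come within $\delta$ of the optimal average reward is $\exp(\Theta(\ln^2(1/\delta)))$.

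---

Bean, Smith and Lasserre [1990] set out to share solution methods between homogeneous and nonhomogeneous Markov decision processes. They carried value iteration to the denumerable nonhomogeneous problem, with weak ergodicity in place of discounting. Their coherent values, which extend those of Hopp [1989], also allow the policy iteration method of Howard [1960] to be defined in that setting. We ask whether ergodicity can replace discounting for this method too.

With a fixed discount factor, policy iteration converges geometrically, and it is strongly polynomial on finite homogeneous problems (Ye [1011 is a misprint for 2011; see References]; Hansen, Miltersen and Zwick [2013]; Scherrer [2016]). For average reward, Feinberg and Huang [2013] and Akian and Gaubert [2013] obtain similar bounds when one fixed state is reached quickly under every policy, by reduction to a discounted problem. Golubin [2003] also uses a common recurrent state to prove convergence with compact action sets. In general, the method can fail to converge with compact action sets (Dekker [1987]) and can take exponential time with finite ones (Fearnley [2010]; Zhong and Ye [2026]). A coefficient of ergodicity compares transition laws only two at a time, so it supplies no common state.

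The improvement step may look several periods ahead. Efroni, Dalal, Scherrer and Mannor [2018] analyze this variant under discounting. Winnicki and Srikant [2023] show, for discounted games, that a sufficiently long lookahead makes each iteration a contraction. The same idea applies to our problem, but it requires a lookahead that grows without bound as the overlap $\delta$ shrinks.

We show that the lookahead needed for convergence is set by the number of steps after which transition laws overlap. One period more than that number suffices, however small the overlap, and no shorter lookahead suffices in general. In particular, two periods are enough whenever one-step laws overlap uniformly. For one-step overlap we also determine the worst case dependence on $\delta$, up to a constant factor in the exponent. It is quasipolynomial.

Section 1 gives the model and the algorithm. Section 2 proves convergence. Section 3 shows that the lookahead cannot be shortened and establishes the matching lower bound on the rate. Section 4 concludes.

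## 1. Problem Statement

### 1.1 Notation

The stages are $n=0,1,\ldots$, and the state space is finite or denumerable. A policy selects an action in every state. A strategy $x$ is any sequence of policies, one for each stage. Let $R_n(x)$ and $P_n(x)$ be its reward vector and transition matrix at stage $n$, and let

$$T_n^N(x)=P_n(x)\cdots P_{N-1}(x),\qquad V_n(x;N)=\sum_{m=n}^{N-1}T_n^m(x)R_m(x).$$

The average reward of $x$ is $\liminf_N V_0(x;N)/N$. A strategy is *algorithmically optimal* if it is an accumulation point, in the product topology, of finite horizon optima obtained by backward induction.

The span of a bounded vector is $\operatorname{sp}f=\sup f-\inf f$. An *array* $v=(v_n)$ is a sequence of bounded vectors whose spans are bounded in $n$. A sequence of numbers is regarded as an array that does not depend on the state. We write $v\equiv v'$ if $v-v'$ is such a sequence. Define

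$$(P(x)v)_n=P_n(x)v_{n+1},\qquad (U_xv)_n=R_n(x)+P_n(x)v_{n+1},\qquad Uv=\max_xU_xv.$$

A strategy $x$ is *greedy* for $v$ if $U_xv=Uv$. This property is unchanged if $v$ is replaced by $v'\equiv v$.

### 1.2 Assumptions

**Definition:** An *$\ell$-law ending at stage $n$* is a row of $T_{n-\ell}^n(x)$ for some strategy $x$. The coefficient $\beta_\ell$ is the supremum of $\frac12\sum_i|\mu(i)-\mu'(i)|$ over pairs of $\ell$-laws $\mu,\mu'$ ending at the same stage.

A longer law is a mixture of $\ell$-laws, so $\beta_\ell$ is nonincreasing in $\ell$. The following are assumed throughout Sections 1 and 2.

(1) $\beta_\ell\le1-\delta$, for a given *lag* $\ell\ge1$ and $0<\delta\le1$.

(2) Each action set is finite.

(3) All rewards lie in $[0,1]$.

Assumption (1) is the nonhomogeneous form of a standard span contraction condition. See Puterman [1994, Section 8.5] and, for a related nonhomogeneous version, Zhang, Nakahira and Qu [2025]. It bounds the sum of Hajnal coefficients used by Bean, Smith and Lasserre by

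$$A=\ell/\delta.$$

Unlike their condition, it compares laws from different strategies. Section 3.1 shows why this matters.

### 1.3 Coherent Values

**Lemma 1:** Let $W$ be $U$ or $U_x$.

(a) For any arrays, $\operatorname{sp}(W^\ell v-W^\ell v')_n\le(1-\delta)\operatorname{sp}(v-v')_{n+\ell}$.

(b) There is an array $V=WV$ with $\operatorname{sp}V_n\le A$. The corresponding finite horizon values at stage $n$ converge to $V_n$ in span. Any array with $v\equiv Wv$ satisfies $v\equiv V$.

**Proof:** Choose maximizing actions for each of $v$ and $v'$. This places $(W^\ell v-W^\ell v')_n$ between $T_n^{n+\ell}(y')(v-v')_{n+\ell}$ and $T_n^{n+\ell}(y)(v-v')_{n+\ell}$ for two strategies $y,y'$. Assumption (1) gives (a). The same comparison shows that a single application of $W$ does not increase the span of a difference.

Since $\ell+(1-\delta)A=A$, all finite horizon values have span at most $A$. The stage $n$ values for horizons $N'>N$ therefore differ in span by at most $A(1-\delta)^{\lfloor(N-n)/\ell\rfloor}$. After subtracting their value at a fixed state, they converge uniformly. The limits satisfy $V\equiv WV$, and adding suitable constants to $V_1,V_2,\ldots$ in turn gives equality. The last claim follows from (a). ∎

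Write $V(x)$ and $V^*$ for these solutions of $V=U_xV$ and $V=UV$. Up to stage constants, they are the coherent values of Bean, Smith and Lasserre. The *regret* of an action at a given stage and state is the corresponding entry of $V^*-U_xV^*$, for any $x$ using that action. We use two measures of error, with suprema over all stages and states:

$$B(x)=\sup\,(UV(x)-V(x)),\qquad D(x)=\sup\,(V^*-U_xV^*).$$

**Lemma 2:** For all strategies $x,y$:

(a) $B(x)\le1+A$, and $V_0(y;N)\le V_0(x;N)+NB(x)+A$.

(b) $\sup_n\operatorname{sp}(V^*-V(x))_n\le A\min\{B(x),D(x)\}$.

(c) $B(x)\le(1+A)D(x)$ and $D(x)\le(1+A)B(x)$.

**Proof:** The first bound follows from $\operatorname{sp}V_n(x)\le A$. Iterating $U_yV(x)\le V(x)+B(x)$ gives

$$V_0(y;N)+T_0^N(y)V_N(x)\le V_0(x;N)+T_0^N(x)V_N(x)+NB(x),$$

which completes (a).

Let $E$ be the left side of (b). From $0\le U^\ell V(x)-V(x)\le\ell B(x)$ and Lemma 1(a), we get $E\le\ell B(x)+(1-\delta)E$. From $0\le V^*-U_x^\ell V^*\le\ell D(x)$ we get the same with $D(x)$. This proves (b).

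Replacing $V(x)$ by $V^*$ changes the difference between two action values by at most $E$. Hence $|B(x)-D(x)|\le E$, and (c) follows. ∎

### 1.4 Algorithm Statement

Fix a lookahead $L\ge1$.

**Step 0:** Choose any strategy $x(0)$ and set $k=0$.

**Step 1:** Evaluate $V(x(k))$.

**Step 2:** Let $x(k+1)$ be any strategy greedy for $U^{L-1}V(x(k))$. Increase $k$ by one and return to Step 1.

Thus each new decision begins an optimal $L$-period plan whose terminal reward is the coherent value of the old strategy. Howard's method is the case $L=1$. Ties may be broken arbitrarily.

**Remark:** If $\ell=1$, Lemmas 1(a) and 2(b) give $\operatorname{sp}(V^*-U^{L-1}V(x))_n\le\beta_1^{L-1}D(x)/(1-\beta_1)$. The regret of a greedy action is at most $\beta_1$ times this bound, so

$$D(x(k+1))\le\frac{\beta_1^L}{1-\beta_1}D(x(k)).\tag{1}$$

This is the long lookahead argument mentioned in the introduction. When $\beta_1=1-\delta$, it needs $L$ of order $\delta^{-1}\ln(1/\delta)$.

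## 2. Convergence and Average Optimality

In this section $L>\ell$. We first normalize the computed values so that they increase, and record the accompanying improvement in reward per stage. If that improvement is small over many iterations, we find a single $\ell$-law under which the values barely change during all of them. Every other law overlaps this one, and the error contracts as it would under discounting. Finally, we bound the total improvement available.

### 2.1 A Monotone Normalization

Number the intermediate arrays by a step index $t$, setting $v^{kL+j}=U^jV(x(k))$ for $0\le j<L$. Since $U$ is monotone and $UV(x)\ge V(x)$, we have $Uv^t\ge v^t$. Let $w^k=v^{kL+L-1}$ and $d^k=V(x(k+1))-w^k$. By Step 2,

$$d^k=(Uw^k-w^k)+P(x(k+1))d^k.\tag{2}$$

Put $\kappa_n^k=\inf d_n^k$ and $\gamma_n^k=\kappa_n^k-\kappa_{n+1}^k$. By (2), $\gamma^k\ge0$. For stationary iterates of a homogeneous problem, $\gamma_n^k$ is the increase in average reward at iteration $k$. Define

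$$u^t=v^t-\sum_{k<\lfloor t/L\rfloor}\kappa^k,\qquad g^t=\sum_{k<\lfloor t/L\rfloor}\gamma^k,\qquad\Delta[a,b]=u^b-u^a.$$

Let $t^-=t$ if $L$ divides $t$, and $t^-=t-1$ otherwise.

**Lemma 3:** The arrays $u^t$ and $g^t\ge0$ are nondecreasing in $t$, and:

(a) $Uu^t\le u^{t+1}+g^{t+1}$.

(b) $u^{kL}+g^{kL}=U_{x(k)}u^{kL}$, and $u^t+g^t\le Uu^{t^-}$ for all $t$.

(c) If $t=kL\ge L$, then $\inf\Delta[t-1,t]_n=0$ for every $n$, and $P(x(k))\Delta[t-1,t]\le\Delta[t-1,t]+g^t$.

**Proof:** The definitions give $U_yu^t-u^t-g^t=U_yv^t-v^t$ for every $y$. This proves the equality in (b). If $L$ does not divide $t+1$, it also gives $u^{t+1}\ge u^t$ and equality in (a). These facts complete (b).

If $t+1=(k+1)L$, then $\Delta[t,t+1]=d^k-\kappa^k$, which has infimum zero at each stage. Equation (2) becomes

$$0\le Uu^t-u^t-g^t=\Delta[t,t+1]+\gamma^k-P(x(k+1))\Delta[t,t+1].$$

This gives (c) and the remaining case of (a). ∎

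### 2.2 A Law Under Which Values Barely Change

For a nonnegative array $f$, let $\lambda_n(f)$ be the infimum of $\mu f_n$ over $\ell$-laws $\mu$ ending at stage $n$. Two such laws share mass at least $\delta$. Hence, for nonnegative $f,f'$,

$$\delta\inf(f+f')_n\le\lambda_n(f)+\lambda_n(f').\tag{3}$$

Let $a<b$, and let $y$ be greedy for $u^{a^-}$. By Lemma 3, $U_yu^{b-1}\le u^b+g^b$ and $U_yu^{a^-}\ge u^a$. Subtracting,

$$P(y)\Delta[a^-,b-1]\le\Delta[a,b]+g^b.\tag{4}$$

Applying $a\mapsto a^-$ a total of $j$ times produces $a_j=\max\{a-j,\,L\lfloor a/L\rfloor\}$. Suppose $j\ge\ell$ and $a_j<b-j$. Using (4) at $j$ consecutive stages gives

$$\lambda_{n+j}(\Delta[a_j,b-j])\le\inf\Delta[a,b]_n+\sum_{m=n}^{n+j-1}g_m^b.\tag{5}$$

Inequality (3) passes from two laws to a state, and (5) passes from a state back to a law. We alternate between them.

**Definition:** An interval $[a,b]$ of steps is *$q$-good* if, with $M=(q+1)L$,

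$$\lambda_{n+M}(\Delta[a,b])\le(2/\delta)^q\sum_{m=n}^{n+M-1}g_m^{b+M}\qquad\text{for all }n\ge0.$$

Replacing $n$ by $n+L$ shows that a $q$-good interval is $(q+1)$-good.

**Lemma 4:** For each integer $r\ge0$, every interval of length $\ell+2^r$ is $(2\ell+1+r)$-good.

**Proof:** *Unit intervals.* Write a unit interval as $[kL-1-j,kL-j]$ with $0\le j<L$. Start from $\inf\Delta[kL-1,kL]_n=0$. Apply the inequality in Lemma 3(c) at $L-j$ consecutive stages, and then (4) at $j$ stages. This shows that the interval is $0$-good.

*Merging.* Suppose $[a,b]$ and $[b,c]$ are $q$-good, and $\ell\le j\le L$. We claim that $[a',c-j]$ is $(q+1)$-good whenever $a_j\le a'<c-j$. Let $M=(q+1)L$ and $n'=n+L-j$. By (3),

$$\inf\Delta[a,c]_{n'+M}\le(2/\delta)^{q+1}\sum_{m=n'}^{n'+M-1}g_m^{c+M}.$$

Now apply (5) to $[a,c]$, starting at stage $n'+M$. It ends at stage $n+M+L$, and its sum covers the stages following those above. Since $c+M\le(c-j)+M+L$, the claim follows.

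*Intervals starting at a multiple of $L$.* Merge $[(k+1)L-1,(k+1)L]$ with $[(k+1)L,(k+1)L+s]$, using $j=L-1$. This choice is permitted because $L>\ell$. The result is $[kL,kL+s+1]$. By induction on $s$, every $[kL,kL+s]$ is $(s-1)$-good.

*Short intervals.* We show by induction that every $[a,a+s]$ is $(\ell+s)$-good. Let $s\ge2$, and let $kL$ be the first multiple of $L$ exceeding $a$.

If $a+\ell<kL$, merge $[a+\ell,a+\ell+1]$ with $[a+\ell+1,a+\ell+s]$, using $j=\ell$. Otherwise, merge $[kL-1,kL]$ with $[kL,a+s+\ell]$, again using $j=\ell$. In this case the second interval has length at most $s+\ell-1$, and the previous paragraph applies to it. Either merge yields $[a,a+s]$ with the required index. Taking $s=\ell+1$ proves the lemma for $r=0$.

*Doubling.* Merge two adjacent intervals of length $\ell+2^r$, using $j=\ell$ and keeping the left endpoint. The result has length $\ell+2^{r+1}$. ∎

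### 2.3 Contraction

For an integer $K\ge1$, put

$$r=\lceil\log_2((K+1)L)\rceil,\qquad q=2\ell+1+r,\qquad M=(q+1)L.$$

Fix the least $K$ for which $KL\ge17M^2/\delta^2$. Since $M$ grows logarithmically in $K$, this $K$ is bounded by a fixed power of $L/\delta$. Set

$$K'=2K+q+4,\qquad C_1=\frac{9M}{\delta}\left(\frac2\delta\right)^q,\qquad C_2=\frac{6L}\delta,\qquad\frac1\rho=1+\frac1{4C_1K'(1+C_2)^{K'+1}}.$$

A nonhomogeneous problem has no single gain that records progress at every stage, so we use weighted sums. Fix a stage $n_0$. For a bounded nonnegative sequence $a$, let

$$\|a\|=\sum_{n\ge n_0}\rho^{n-n_0}a_n.$$

Replacing $a_n$ by $a_{n+j}$, with $j\le M$, multiplies this norm by at most $\rho^{-M}\le1+\delta/2$. We also use $(1-\delta)(1+\delta/2)\le1-\delta/2$. Let

$$e_n^k=\sup\,(UV(x(k))-V(x(k)))_n,$$

so that $B(x(k))=\sup_ne_n^k$.

**Lemma 5:** For every $k$:

(a) $\|e^{k+1}\|\le C_2\|e^k\|$.

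(b) $\|g^{kL}\|\le\|e^0\|+(\rho^{-1}-1)C_2\sum_{l<k}\|e^l\|$.

**Proof:** Monotonicity gives $0\le(U^{j+1}V(x(k))-U^jV(x(k)))_n\le e_{n+j}^k$. Iterating (2) for $\ell$ stages,

$$\operatorname{sp}d_n^k\le\sum_{j<\ell}e_{n+j+L-1}^k+(1-\delta)\operatorname{sp}d_{n+\ell}^k.$$

Hence $\|\operatorname{sp}d^k\|\le(4\ell/\delta)\|e^k\|$. Because $x(k+1)$ is greedy for $w^k$, we have $e_n^{k+1}\le\operatorname{sp}d_{n+1}^k$. This proves (a). Adding the $L$ increments in one iteration also gives

$$\|\sup\Delta[kL,(k+1)L]\|\le C_2\|e^k\|,$$

where the supremum is over states.

Let $f=\Delta[0,kL]$. By Lemma 3(b) and $U_{x(k)}u^0\le u^0+e^0$, we have $f+g^{kL}\le e^0+P(x(k))f$. Thus

$$g_n^{kL}\le e_n^0+\sup f_{n+1}-\sup f_n.$$

Summing with weights gives $\|g^{kL}\|\le\|e^0\|+(\rho^{-1}-1)\|\sup f\|$, and (b) follows. ∎

**Lemma 6:** For every $k$,

$$\|e^{k+K}\|\le\tfrac12\|e^k\|+C_1\sum_{l=k}^{k+K'-1}\|\gamma^l\|.$$

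**Proof:** By restarting at $x(k)$, we may take $k=0$. Let $x=x(K+1)$ and $\Gamma=g^{K'L}$. For $t\le(K+1)L$, let $f^t=\Delta[t,(K+1)L]$ and $\bar f_n^t=\sup f_n^t$. Lemma 3 gives

$$f^{t+1}\le P(x)f^t+\Gamma,\qquad f^0\le P(x)f^0+e^0.\tag{6}$$

We have $(K+1)L\le\ell+2^r$ and $\ell+2^r+M\le K'L$. Hence Lemma 4 gives $\lambda_{n+M}(f^0)\le(2/\delta)^q\sum_{m=n}^{n+M-1}\Gamma_m$. Also $0\le f^t\le f^0$, and each row of $T_n^{n+M}(x)$ is a mixture of $\ell$-laws. By Assumption (1),

$$T_n^{n+M}(x)f_{n+M}^t\le(1-\delta)\bar f_{n+M}^t+(2/\delta)^q\sum_{m=n}^{n+M-1}\Gamma_m.$$

Iterate each inequality in (6) $M$ times, apply this bound, and take norms. With $E=(2/\delta)^q\|\Gamma\|$,

$$\|\bar f^{t+M}\|\le(1-\delta/2)\|\bar f^t\|+4ME,\qquad\|\bar f^0\|\le\frac{4M}\delta(\|e^0\|+E).$$

Take $j=\lceil16M/\delta^2\rceil$. Then $jM\le KL$ and $(1-\delta/2)^j\le2/(j\delta)\le\delta/(8M)$. Therefore

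$$\|\bar f^{jM}\|\le\tfrac12(\|e^0\|+E)+\frac{8M}\delta E\le\tfrac12\|e^0\|+C_1\|\Gamma\|.$$

Finally, $L\ge2$ gives $e_n^K=\sup\Delta[KL,KL+1]_n\le\bar f_n^{jM}$. ∎

### 2.4 The Convergence Theorem

**Theorem 7:** Under Assumptions (1) through (3), let $L>\ell$. There is an integer $\Lambda$, depending only on $\ell,L,\delta$, with

$$\ln\Lambda=O\big((\ell+\ln(L/\delta))\ln(2/\delta)\big),$$

such that, for every initial strategy and every way of breaking ties,

$$B(x(k))\le2^{-\lfloor k/\Lambda\rfloor}B(x(0))\qquad\text{for all }k\ge\Lambda.$$

**Proof:** For $h\ge1$, let $S=\sum_{k<h+K}\|e^k\|$ and $W=\sum_{k<K}\|e^k\|$. By Lemma 5(a), $\sum_{k<h+K'}\|e^k\|\le(1+C_2)^{K'}S$. Sum Lemma 6 over $k<h$, and use Lemma 5(b) and the choice of $\rho$:

$$S-W\le\tfrac12S+C_1K'\|g^{(h+K')L}\|\le\tfrac12S+C_1K'W+\tfrac14S.$$

Thus $S\le C_3W$, where $C_3=4(1+C_1K')$.

Let $h\to\infty$, and apply the same argument starting from each iterate. The tails $S_k=\sum_{l\ge k}\|e^l\|$ are finite and satisfy $S_k\le C_3(S_k-S_{k+K})$. Hence $S_{k+K}\le(1-1/C_3)S_k$. By Lemma 5(a),

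$$S_0\le C_4B(x(0)),\qquad\text{where }C_4=C_3(1+C_2)^K/(1-\rho).$$

Since $e_{n_0}^k\le S_k$ and $n_0$ was arbitrary,

$$B(x(k))\le C_4(1-1/C_3)^{\lfloor k/K\rfloor}B(x(0)).$$

Any run of at least $\Lambda=K\lceil C_3\ln(2C_4)\rceil$ iterations therefore halves $B$. Divide the first $k$ iterations into $\lfloor k/\Lambda\rfloor$ such runs.

The numbers $K,K',M$ and $\ln C_4$ are bounded by fixed powers of $L/\delta$, and $q=O(\ell+\ln(L/\delta))$. This gives the stated bound on $\Lambda$. ∎

**Corollary 8:** Under the hypotheses of Theorem 7, the average reward of $x(k)$, $k\ge\Lambda$, is within $(1+A)2^{-\lfloor k/\Lambda\rfloor}$ of optimal. Every accumulation point of the iterates is average optimal. At any stage and state with a unique action of zero regret, the iterates eventually agree with every algorithmically optimal strategy.

**Proof:** The first claim is Lemma 2(a). By Lemma 2(c), $D(x(k))\to0$. The action sets are finite, so at each stage and state only actions of zero regret are eventually used. An accumulation point therefore has $D=B=0$. By Lemma 1(b), finite horizon optima also eventually use only actions of zero regret there. ∎

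**Corollary 9:** Under the hypotheses of Theorem 7, suppose the problem is homogeneous with $m<\infty$ state-action pairs, and the iterates are chosen stationary. An optimal strategy is reached within $m\Lambda\lceil1+2\log_2(1+A)\rceil$ iterations.

**Proof:** We use the action elimination argument of Ye and of Hansen, Miltersen and Zwick. Let $k^*=\Lambda\lceil1+2\log_2(1+A)\rceil$. By Theorem 7 and Lemma 2(c), $D(x(k'))\le D(x(k))/2$ whenever $k'\ge k+k^*$. Regrets do not depend on the stage. If $D(x(k))>0$, a pair attaining it is never used from iteration $k+k^*$ onward. Hence a new pair is eliminated every $k^*$ iterations until $D=0$. ∎

**Remark:** Theorem 7 also holds uniformly over discount factors $\alpha\le1$. Replace each transition row $p$ by $\alpha p$, plus mass $1-\alpha$ at one fixed state. The resulting undiscounted operators differ from the discounted ones only by stage constants. Assumption (1) then holds with overlap $\alpha^\ell\delta+1-\alpha\ge\delta/\ell$.

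## 3. Sharpness of the Lookahead and the Rate

### 3.1 Shorter Lookaheads

**Theorem 10:** For every $L\ge1$ there is a three state nonhomogeneous problem, satisfying Assumptions (2) and (3) with $\beta_L=1/2$, on which the algorithm has a cycle of length three. No ties occur, and each strategy in the cycle earns half the optimal average reward. Hence Theorem 7 fails whenever $L\le\ell$.

**Proof:** The states are the integers modulo 3. At stages not divisible by $L$, the process stays in place and earns nothing. At stage $mL$, state $i$ has two actions:

- *Back* earns $1$ and moves to $i-1$ or $i$ with equal probability.
- *Forward* earns $\epsilon_m=2^{-m-1}$ and moves to $i$ or $i+1$ with equal probability.

Every $L$-law is uniform on two states, and $\beta_L=1/2$.

Let $x^s$ use forward in state $s$ and back elsewhere. Substitution into $V\equiv U_{x^s}V$ shows that its coherent values at stage $mL$ are, up to a constant,

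$$h_m(s)=\epsilon_m-1,\qquad h_m(s+1)=0,\qquad h_m(s+2)=1-\epsilon_m/3.$$

An $L$-period plan starting at stage $mL$ contains only one decision. In state $i$, the advantage of forward over back is

$$\epsilon_m-1+\tfrac12\big(h_{m+1}(i+1)-h_{m+1}(i-1)\big).$$

This equals $2\epsilon_m/3$ for $i=s+1$, and is negative in the other two states. So $x^s$ is followed by $x^{s+1}$.

Under $x^s$ the state distribution tends to the uniform law on $\{s,s+1\}$, and the average reward is $1/(2L)$. Always using back earns the optimal $1/L$. ∎

With (1), this shows that Howard's method converges on all problems with $\beta_1\le\beta$ exactly when $\beta<1/2$. By Theorem 7, a second period of lookahead extends this range to all $\beta<1$.

**Remark:** The comparison of different strategies in Assumption (1) cannot simply be dropped. Let state 1 either stay and earn 0, or move to state 2 and earn 1. Let state 2 earn 0 and move to either state with equal probability. Each policy has Hajnal coefficient $1/2$. With $L=2$, the strategy of staying may be retained forever through a tie, although moving earns average reward $1/3$.

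### 3.2 A Slow Problem

We now show that the quasipolynomial bound reflects the behavior of the algorithm. We prescribe a sequence of value vectors $h_t$ and supply actions that make the algorithm follow it.

Fix integers $L\ge2$ and $p\ge1$ with $2^{p^2}\ge32L^2$. Set

$$m=2^p,\qquad J=36m,\qquad\sigma=\frac1{2L},\qquad\theta=\frac\sigma{8J^272^p}.$$

For $s,u\ge0$, define

$$\phi(s)=\min\{1,(s/J)^p\},\qquad F(s)=\int_s^\infty(1-\phi),\qquad G_u(s)=F(s+u)-F(s)=-u+\int_s^{s+u}\phi.$$

The function $F$ is nonincreasing and lies in $[0,J]$. The function $G_u(s)$ is nondecreasing in $s$, nonincreasing in $u$, and at least $-\min\{u,J\}$. Since $\phi\le1/2$ on $[0,J/2]$, we have $F(1/2)\ge m$ and $G_u(1)\le-\min\{u/2,m\}$. Also $\phi\le1/24$ on $[0,3]$.

*Shared states.* There is a state for each set $E$ of one or two residues modulo $m$. For an integer $t$, let $a_E(t)=1+t-t'$, where $t'$ is the last integer at most $t$ whose residue is in $E$. Choose $c_E$ so that $c_Ea_E(t)^p$ has mean one over a period. Since $m/2\le\max_ta_E(t)\le m$,

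$$m^{-p}\le c_E\le m(72/J)^p.$$

Define a periodic sequence by

$$h_{t+1}(E)-h_t(E)=c_Ea_E(t)^p-1,\qquad\min_th_t(E)=0.$$

Its increments are at least $-1$, so $0\le h_t(E)\le m$.

*Pulse states.* There are states $z_j$ for $-1\le j\le H$, where $H$ will be chosen later. Let $s_j=\sigma\cdot(j\bmod L)$, so that $0\le s_j\le1/2-\sigma$. Put

$$h_t(z_j)=0\quad(t<j),\qquad h_t(z_j)=F(t-j+s_j)\quad(t\ge j).$$

*Transitions.* The row $\nu_j$ puts mass $1-\theta$ on $z_j$, and mass $\theta/m$ on each of the $m$ sets containing the residue of $j$. Any two rows share a set, so $\beta_1\le1-\theta/m$.

By rotation symmetry, the mean $\bar c$ of $c_E$ over these $m$ sets does not depend on $j$. Hence

$$\nu_j(h_{j+1}-h_j)=(1-\theta)G_1(s_j)+\theta(\bar c-1).\tag{7}$$

Define $\eta$ by requiring the right side to equal $G_1(0)+\eta$ when $L$ divides $j+1$.

*Actions.* In each state $i$, action $j\in\{-1,\ldots,H\}$ has row $\nu_j$ and reward $h_{j+1}(i)-\nu_jh_j+\eta j$. The only exception is that action $j$ is deleted in state $z_{j+1}$ when $L$ divides $j+1$. The problem is homogeneous. Its rewards will be rescaled at the end.

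**Lemma 11:** For any $H$ and every integer $u\ge1$:

(a) If action $j$ is available in state $i$, then $h_{j+1}(i)\le F(s_j+\sigma)$ and $h_{j+1+u}(i)-h_{j+1}(i)\ge G_u(s_j+\sigma)$.

(b) $\nu_j(h_{j+u}-h_j)\le G_u(s_j+\sigma)$.

(c) $\nu_j(h_{j-u}-h_j)\le-F(s_j+\sigma)-\sigma/4$.

(d) $0<\eta\le2^{-p^2}$.

**Proof:** We first show that every shared state satisfies

$$h_{t+u}(E)-h_t(E)\ge G_u(1).\tag{8}$$

If $u\le m$, the $u$ steps split into at most three runs on which $a_E$ increases by one per step. One run has length at least $u/3$. The sum of $c_Ea_E^p$ over it is at least

$$\frac{(u/3)^{p+1}}{(p+1)m^p}\ge\frac{(2u)^{p+1}}{(p+1)J^p}\ge\int_1^{1+u}\phi.$$

If $u>m$, periodicity bounds the left side of (8) below by $-(u\bmod m)\ge-\min\{u/2,m\}$. This proves (8).

(a) For a shared state, use (8) and $m\le F(1/2)$. For $i=z_l$ with $l>j+1$, use $h_{j+1}(i)=0$ and $G_u\le0$. For $l\le j+1$, the two quantities are $F(s)$ and $G_u(s)$, with $s=j+1-l+s_l$. If $l\le j$, then $s\ge1$. If $l=j+1$, availability of the action gives $s=s_j+\sigma$.

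(b) The left side is $G_u(s_j)$ plus $\theta$ times an average of terms $h_{j+u}(E)-h_j(E)-G_u(s_j)$, where $E$ contains the residue of $j$. Each term is at most $c_Eu^{p+1}$, and also at most $m+J$. Use the first bound when $u\le J$ and the second otherwise. Each term is then at most $J^272^p\phi(u)$, so the left side is at most $G_u(s_j)+\sigma\phi(u)/8$. On the other hand,

$$G_u(s_j+\sigma)-G_u(s_j)=\int_{s_j}^{s_j+\sigma}\big(\phi(s+u)-\phi(s)\big)\,ds\ge\sigma\big(\phi(u)-\phi(1/2)\big)\ge\sigma\phi(u)/2.$$

(c) The left side is at most $-(1-\theta)F(s_j)+\theta m\le-F(s_j)+2\theta J$. Now use $F(s_j)\ge F(s_j+\sigma)+\sigma/2$ and $2\theta J\le\sigma/4$.

(d) By (8), $\bar c-1\ge G_1(1)>G_1(0)$, so (7) gives $\eta>0$. By (b), $\eta\le G_1(1/2)-G_1(0)\le\phi(3/2)\le2^{-p^2}$. ∎

**Theorem 12:** There is a constant $c>0$ with the following property. For all sufficiently small $\delta$ and all integers $2\le L\le\delta^{-1/2}$, there are a finite homogeneous problem satisfying Assumptions (1) through (3) with $\ell=1$, and a stationary initial strategy, such that every iterate $x(k)$ with

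$$k\le\exp\big(c\ln^2(1/\delta)\big)$$

has average reward more than $\delta$ below optimal. No ties occur in these iterations.

**Proof:** In the construction take $K_0=\lfloor1/(32L^2\eta)\rfloor\ge1$ and $H=2K_0L$. Then $\eta(H+1)<\sigma/4$. With terminal vector $h_t$, $-1\le t<H$, the value of action $j$ in state $i$ is

$$Q_t(i,j)=h_{j+1}(i)+\eta j+\nu_j(h_t-h_j).$$

*The greedy actions.* Action $t$, where available, has value $h_{t+1}(i)+\eta t$. For $j<t$, Lemma 11(a) and (b) give $Q_t(i,j)\le h_{t+1}(i)+\eta j$. For $j>t$, parts (a) and (c) give $Q_t(i,j)\le\eta j-\sigma/4<\eta t$. So action $t$ is the unique maximizer wherever it is available.

It remains to consider $i=z_l$, where $l=t+1$ is a multiple of $L$. Since $F(0)\ge m$,

$$Q_t(z_l,l)\ge F(1)+\eta l-(1-\theta)F(0)-\theta m\ge G_1(0)+\eta l\ge-1+\eta l.$$

Every other available action is strictly worse:

- For $j=t-1$, we have $s_{t-1}<s_t$ because $L\ge2$. Equation (7) gives $Q_t(z_l,j)\le G_1(0)+\eta t$.
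- For $j\le t-2$, Lemma 11(b) gives $Q_t(z_l,j)\le G_2(1/2)+\eta j<-1+\eta l$.
- For $j>l$, Lemma 11(c) gives $Q_t(z_l,j)<F(2)-F(1/2)+\eta l<-1+\eta l$.

Thus $h_t$ has a unique greedy policy $y_t$. When $L$ does not divide $t+1$, one maximization step takes $h_t$ to $h_{t+1}$ plus a constant.

*Evaluation.* Let $l=t+1$ be a multiple of $L$. By the definition of $\eta$,

$$Q_l(i,t)=h_l(i)+G_1(0)+\eta l\quad(i\ne z_l),\qquad Q_l(z_l,l)=h_l(z_l)+G_1(0)+\eta l.$$

Hence the stationary strategy $y_{l-1}$ has coherent values $h_l$ and average reward $G_1(0)+\eta l$. Starting from $y_{-1}$, the algorithm therefore produces $x(k)=y_{kL-1}$ for $0\le k\le2K_0$.

*The shortfall.* Each $x(k)$ with $k\le K_0$ earns at least $\eta LK_0\ge1/(64L)$ less than $x(2K_0)$. All rewards lie in $[-J-1,J+1]$. An increasing affine map takes them into $[0,1]$ without changing the iterates, and leaves a shortfall of at least $1/(192LJ)$. This exceeds

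$$\delta_p=\frac\theta m=\frac1{20736\,L\,576^p}.$$

We also have $\beta_1\le1-\delta_p$ and $K_0\ge2^{p^2}/(64L^2)$.

Given $\delta$ and $L\le\delta^{-1/2}$, take the largest $p$ with $\delta_p\ge\delta$. For small $\delta$, this $p$ is at least a fixed positive multiple of $\ln(1/\delta)$. Then $2^{p^2}\ge32L^2$, and $K_0\ge\delta2^{p^2}/64\ge\exp(c\ln^2(1/\delta))$. ∎

**Corollary 13:** Consider all problems satisfying Assumptions (1) through (3) with $\ell=1$. As $\delta\to0$, uniformly for $2\le L\le\delta^{-1/2}$, the worst case number of iterations needed to come within $\delta$ of the optimal average reward is $\exp(\Theta(\ln^2(1/\delta)))$.

**Proof:** Combine Corollary 8 and Theorem 12. ∎

By Lemmas 1 and 2, value iteration reaches the same accuracy in $O(\delta^{-1}\ln(1/\delta))$ steps. Inserting exact policy evaluations can therefore slow it by more than any power of $1/\delta$.

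## 4. Summary and Conclusions

When the transition laws of all strategies overlap uniformly after $\ell$ steps, the least lookahead that guarantees convergence of policy iteration for every size of overlap is $\ell+1$. No discounting, common recurrent state, or uniqueness of the optimum is required. For one-step overlap, the worst case iteration count is quasipolynomial in $1/\delta$ for every lookahead from two up to $\delta^{-1/2}$.

For infinite problems these results count exact iterations, each of which involves infinitely many data. We have not determined whether the dependence of $\Lambda$ on $\ell$ can be improved. The problems in Theorem 12 have more actions than the number of iterations exhibited, so the best factor multiplying $m$ in Corollary 9 also remains open.
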